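\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Combinatorial Stochastic-Greedy Bandit:\\
A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Fourati, Quinn, Alouini, and Aggarwal
that the stochastic-greedy bandit (SGB) algorithm has expected $(1-1/e)$-regret
$\mathcal{O}(n^{1/3}k^{2/3}T^{2/3}\log(T)^{2/3})$ for monotone submodular
rewards, with $n$ arms, cardinality constraint $k$, and horizon $T$. The proof
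bounds the probability that the arm chosen in a phase gains less than a given
threshold, and integrates over the threshold. This treats the random sampling and
the reward noise together. It needs neither a clean event nor the offline
guarantee for stochastic greedy, and the only result it quotes is Hoeffding's
inequality. For the same algorithm and parameters, we obtain the bound with the
constant $3.15$ for every $T\ge2$.
\end{abstract}

\section{Introduction}

In a stochastic combinatorial bandit problem, an agent plays a set of arms in
each of $T$ rounds and collects a random reward. Under \emph{full-bandit
feedback}, this one number is all that the agent sees. We consider sets of at
most $k$ out of $n$ arms, with a mean reward that is monotone and submodular. The
usual benchmark is a $1-1/e$ fraction of the optimum, which the greedy algorithm
attains when the means are known \citep{nwf}.

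The SGB algorithm of \citet{sgb} builds its set in $k$ phases. Each phase tries a
random sample of the unselected arms and keeps the one that looks best. A phase
can therefore go wrong in two ways: the sample may contain no good arm, or a good
arm may lose to a worse one because of noise. The original proof treats these
with different tools. For the sampling, it quotes a lemma of \citet{lazier} on
the expected gain of offline stochastic greedy. For the noise, it conditions on a
\emph{clean event}, on which every estimate made during the run is accurate.
Combining the two takes care, because conditioning on the clean event can change
the distribution of the samples. This raises a question: \emph{can one estimate
cover both kinds of failure?}

We show that it can. Fix a threshold, and call an arm good if it belongs to the
optimal set and its marginal gain exceeds the threshold. Both failures are now
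events inside a single phase, and a union bound adds their probabilities.
Integrating over the threshold turns the number of good arms into the total
marginal gain of the optimal arms, which is the quantity that submodularity
controls.

\subsection{Contributions}

\begin{itemize}
\item We prove Theorem~1 of \citet{sgb} from one tail inequality,
\eqref{eq:tail} below, for the arm that SGB actually selects. This inequality
replaces the quoted offline lemma, the comparison with the best arm of the
sample, the clean event, and the appendix that bounds the probability of that
event.
\item The same proof gives an explicit constant, accounts for the rounding of the
sample sizes, and does not need the hypothesis $T\ge n(k+1)\sqrt{\log T}$.
\end{itemize}

\subsection{Related Work}

\begin{table}[t]
\centering
\small
\begin{tabular}{lll}
\toprule
Reference & Random sampling & Reward noise\\
\midrule
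\citet{sgb} & quoted offline lemma & clean event for the whole run\\
\citet{fed} & offline resilience guarantee & clean event in a general reduction\\
This paper & \multicolumn{2}{c}{one tail inequality within a phase}\\
\bottomrule
\end{tabular}
\caption{Proofs of the rate $\tilde{\mathcal{O}}(n^{1/3}k^{2/3}T^{2/3})$ for
stochastic greedy under full-bandit feedback, and how they treat the two sources
of randomness.}
\label{tab:proofs}
\end{table}

Table~\ref{tab:proofs} lists the closest arguments. \citet{nie22} analyzed an
explore-then-commit greedy algorithm for this problem, and \citet{nie23} extended
the approach to offline algorithms that tolerate small oracle errors. The
algorithm and the theorem studied here are due to \citet{sgb}. \citet{fed}
recovered the rate from a general reduction, whose input is a separate proof that
offline stochastic greedy is resilient to such errors. When applying that
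reduction to matroids, \citet{aggarwal} uses a coupling with a clipped oracle to
avoid conditioning an offline guarantee on the accuracy of the estimates. Our
proof uses no reduction and no coupling.

The ingredients of our proof are known, and our contribution is the way they are
combined. Stochastic greedy is due to \citet{lazier} and, independently, to
\citet{bfs}. The elementary estimate \eqref{eq:miss} comes from \citet{lazier},
who apply it to the unselected part of the optimal set and then argue by
symmetry. We apply it to level sets instead. Comparing two empirical means
through their difference is the textbook analysis of explore-then-commit
\citep[Chapter~6]{ls}. Integrating a comparison of tails is also standard, for
example in prophet inequalities \citep{csz}. The final recursion is that of
\citet{nwf}, with additive errors as in \citet{sg}.

Better rates are now known for other algorithms. \citet{nt} obtain a $\sqrt{T}$
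rate when rewards are observed exactly. With noisy observations, \citet{qa}
obtain $\mathcal{O}(\min\{(k(n-k))^{1/3}T^{2/3},\,(n-k)k^3\})$ using mirror
descent. These results do not concern the regret of SGB, and we claim no new
rate.

\section{Problem Statement}
\label{sec:problem}

Let $\Omega$ be a set of $n$ arms, and let $1\le k\le n$. In each round
$t=1,\dots,T$, the agent plays a set $S_t\subseteq\Omega$ with $|S_t|\le k$. Its
reward $f_t(S_t)\in[0,1]$ is a fresh draw from a distribution that depends only
on $S_t$ and has mean $f(S_t)$. The function $f:2^\Omega\to[0,1]$ is monotone and
submodular, that is,
\[
f(A\cup\{a\})-f(A)\ \ge\ f(B\cup\{a\})-f(B)\ \ge\ 0
\qquad\text{for } A\subseteq B\subseteq\Omega,\ a\in\Omega\setminus B.
\]
Let $S^\star$ maximize $f$ among the sets of size at most $k$. The
$(1-1/e)$-regret is
\[
\mathcal{R}(T)=\Bigl(1-\frac1e\Bigr)Tf(S^\star)-\sum_{t=1}^T f_t(S_t).
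\]
Each round contributes at most $1$, so $\mathcal{R}(T)\le T$. Logarithms are
natural, and we write $L=\log T$.

\section{The SGB Algorithm}

Algorithm~\ref{alg:sgb} restates SGB. Its parameters are those of \citet{sgb}:
\[
\epsilon=\Bigl(\frac{nk^2}{4TL}\Bigr)^{1/3},\qquad
\beta=\frac{\log(1/\epsilon)}{k},\qquad
m=\lceil\mu\rceil,\quad\text{where } \mu=\Bigl(\frac{kT}{2n\sqrt L}\Bigr)^{2/3}.
\]
By direct substitution,
\begin{equation}
n\mu=\epsilon T\qquad\text{and}\qquad k\sqrt{L/\mu}=2\epsilon L.
\label{eq:param}
\end{equation}

\begin{algorithm}[ht]
\caption{SGB \citep{sgb}}
\label{alg:sgb}
\begin{algorithmic}
\State $S^{(0)}\gets\emptyset$
\For{phase $i=1,\dots,k$}
  \State $s_i\gets\lceil(n-i+1)\min\{1,\beta\}\rceil$
  \State Draw a uniformly random set
         $\mathcal{A}_i\subseteq\Omega\setminus S^{(i-1)}$ of size $s_i$
  \State For each $a\in\mathcal{A}_i$, play $S^{(i-1)}\cup\{a\}$ for $m$ rounds
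  \State Let $a_i\in\mathcal{A}_i$ have the largest total reward in this phase,
         with ties broken arbitrarily
  \State $S^{(i)}\gets S^{(i-1)}\cup\{a_i\}$
\EndFor
\State Play $S^{(k)}$ until round $T$
\end{algorithmic}
\end{algorithm}

The original description does not say how to round $s_i$. We round up, and
Remark~\ref{rem:round} covers other conventions. When $\epsilon\ge1$, the formula
gives no positive sample size, and the agent may play any feasible sets.

\section{Regret Analysis}

The following statement contains Theorem~1 of \citet{sgb}, which asserts the same
order of growth when $T\ge n(k+1)\sqrt{\log T}$.

\begin{theorem}
\label{thm:main}
In the setting of Section~\ref{sec:problem}, for every $T\ge2$, SGB satisfies
\[
\E[\mathcal{R}(T)]\ \le\ 5\epsilon TL\ \le\
3.15\,n^{1/3}k^{2/3}T^{2/3}\log(T)^{2/3}.
\]
\end{theorem}

The second inequality holds because $5\cdot4^{-1/3}<3.15$. We now prove the
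first.

Since $\mathcal{R}(T)\le T$, we may assume $\epsilon L<1/5$. As $L>2/3$, this
gives $\epsilon<1$, and \eqref{eq:param} gives $\mu=k^2L/(2\epsilon L)^2>4$.
Hence $m+1\le\frac32\mu$ and $\epsilon T=n\mu>e$. The total sample size
$Q=\sum_{i=1}^k s_i$ therefore satisfies
\begin{equation}
Q\le k(n\beta+1)\le n\log(e/\epsilon)\le nL,
\qquad\text{so}\qquad
(m+1)Q\le\tfrac32\epsilon TL<T.
\label{eq:explore}
\end{equation}
In particular, the $k$ phases, which take $mQ$ rounds, end before the horizon.

We use the inequality of \citet{hoeffding}: if $Z$ is a sum of $r$ independent
random variables, each confined to an interval of length $1$, then
$\Prob(Z-\E Z\ge x)\le e^{-2x^2/r}$ for $x\ge0$. Let $\rho=\sqrt{L/m}$, and let
$\Prob_i$ and $\E_i$ denote probability and expectation given the first $i-1$
phases.

\begin{lemma}
\label{lem:phase}
For every phase $i\in\{1,\dots,k\}$,
\[
\E_i[f(S^{(i)})]-f(S^{(i-1)})\ \ge\
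\frac{1-\epsilon}{k}\bigl(f(S^\star)-f(S^{(i-1)})\bigr)-\rho-\frac{s_i}{T}.
\]
\end{lemma}

\begin{proof}
Write $S=S^{(i-1)}$ and $w(a)=f(S\cup\{a\})-f(S)\in[0,1]$. Fix
$\theta\in[0,1]$. Call an arm $b$ \emph{good} if $b\in S^\star$ and
$w(b)>\theta$, and call an arm $a$ \emph{bad} if $w(a)\le\theta-\rho$. Let
$h=h(\theta)\le k$ be the number of good arms. Since $w$ vanishes on $S$, they
all lie among the $N=n-i+1$ unselected arms. We bound the probability that $a_i$
is bad.

First, the sample may contain no good arm. If $\beta<1$, drawing the arms one at
a time shows that this has probability at most
\begin{equation}
(1-h/N)^{s_i}\ \le\ e^{-\beta h}\ =\ \epsilon^{h/k}\ \le\
1-(1-\epsilon)\frac hk,
\label{eq:miss}
\end{equation}
where the last step is the convexity of $x\mapsto\epsilon^x$ on $[0,1]$. If
$\beta\ge1$, every unselected arm is sampled, and the final bound holds trivially.

Otherwise, condition on the sample and fix a good arm $b$ in it. For a bad arm
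$a$ in the sample, let $Z$ be the total reward of $a$ minus that of $b$ in this
phase. It is a sum of $2m$ independent terms, with mean
$m(w(a)-w(b))\le-m\rho$. The arm $a$ is selected only if $Z\ge0$, which by
Hoeffding's inequality has probability at most $e^{-m\rho^2}=1/T$. There are at
most $s_i$ such arms. Adding the two cases and taking complements gives
\begin{equation}
\Prob_i\bigl(w(a_i)+\rho>\theta\bigr)\ \ge\
\frac{1-\epsilon}{k}\,h(\theta)-\frac{s_i}{T}.
\label{eq:tail}
\end{equation}

Now integrate \eqref{eq:tail} over $\theta\in[0,1]$. The left side gives at most
$\E_i[w(a_i)]+\rho$, where $w(a_i)=f(S^{(i)})-f(S)$. On the right side,
submodularity and monotonicity give
\[
\int_0^1h(\theta)\,d\theta=\sum_{b\in S^\star}w(b)
\ \ge\ f(S\cup S^\star)-f(S)\ \ge\ f(S^\star)-f(S).\qedhere
\]
\end{proof}

Iterating the lemma bounds the value of the set to which SGB commits.

\begin{corollary}
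\label{cor:final}
$\E[f(S^{(k)})]\ge(1-1/e)f(S^\star)-(\epsilon+k\rho+Q/T)$.
\end{corollary}

\begin{proof}
Let $d_i=f(S^\star)-\E[f(S^{(i)})]$, so that $0\le d_i\le f(S^\star)\le1$. Taking
expectations in Lemma~\ref{lem:phase} and using $\epsilon d_{i-1}\le\epsilon$, we
get
\[
d_i\le\Bigl(1-\frac1k\Bigr)d_{i-1}+\frac{\epsilon}{k}+\rho+\frac{s_i}{T}.
\]
Hence $d_k\le(1-1/k)^kd_0+\epsilon+k\rho+Q/T$, and the first term is at most
$f(S^\star)/e$.
\end{proof}

Each of the $mQ$ exploration rounds adds at most $1$ to the regret, and
Corollary~\ref{cor:final} bounds the expected regret of each later round. By
\eqref{eq:param}, $k\rho\le2\epsilon L$. Together with \eqref{eq:explore} and
$L>2/3$, this gives
\[
\E[\mathcal{R}(T)]\ \le\
\underbrace{mQ}_{\text{exploration}}
+\underbrace{Q+\epsilon T+k\rho T}_{\text{exploitation}}
\ \le\ \Bigl(\frac32+\frac1L+2\Bigr)\epsilon TL\ \le\ 5\epsilon TL.
\]
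This proves Theorem~\ref{thm:main}.\qed

\begin{remark}
The expectation in Lemma~\ref{lem:phase} cannot be dropped. Lemma~1 of
\citet{sgb} is worded as a bound on the clean event, with error term $2\rho$ and
no expectation, whereas the offline lemma that it quotes is an average over the
sample. For example, let the reward be exactly $1$ when a particular arm $o$ is
in the played set and $0$ otherwise, so that the clean event always holds. For
$n=200$, $k=100$, and $T=10^{15}$, we have $s_1=17$ and
$(1-\epsilon)/k-2\rho>0$. Yet with probability $183/200$ the first sample misses
$o$ and the phase gains nothing. The proof above shows that their theorem is
unaffected.
\end{remark}

\begin{remark}
\label{rem:round}
About the sample sizes, the proof uses only
$N\min\{1,\beta\}\le s_i\le n\beta+1$. It thus also covers the pseudo-code of
\citet{sgb}, which has $n-i+2$ in place of $n-i+1$ for $i\ge2$, once $s_i$ is
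capped at $N$. One may also round $s_i$ down, keeping at least one arm. For
$\beta<1$, the probability of sampling no good arm is then at most
$e^{-\beta h+h/N}\le(e\epsilon)^{h/k}$ if $N\ge k$, and at most $1-h/k$ if $N<k$.
So Lemma~\ref{lem:phase} holds with $e\epsilon<1$ in place of $\epsilon$, and
Theorem~\ref{thm:main} holds with the bound $8\epsilon TL$.
\end{remark}

\section{Conclusion}

At a fixed threshold, an unlucky sample and a misleading reward are two events
whose probabilities can be added. Integrating this bound and applying the greedy
recursion proves the $\mathcal{O}(n^{1/3}k^{2/3}T^{2/3}\log(T)^{2/3})$ regret
bound for SGB, with an explicit constant and for every $T\ge2$.

\end{document}
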